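# Bootstrapping the Local Time of the Empirical Process over an Arbitrary Class of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the empirical process of an i.i.d. sample, indexed by a measurable family of sets $C_t$ with $0<P(C_t)<1$, and its local time with respect to a fixed finite measure $\mu$ on the index set. We show that this local time converges in distribution, and that Efron's bootstrap almost surely has the same limit. No Donsker, entropy or continuity assumption is made. At a non-zero level there is no further condition. At level zero the mean local time must stay bounded, and this assumption cannot be omitted. The limit is carried by exactly those $t$ for which $\int P(C_s\triangle C_t)^{-1/2}\mu(ds)<\infty$. In particular, the classical sufficient condition for the existence of a Gaussian local time is also necessary, for every set-indexed Brownian bridge.

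**RÉSUMÉ**

Pour une famille mesurable quelconque d'ensembles non triviaux, munie d'une mesure finie fixée, le temps local du processus empirique converge en loi, et sa version bootstrap admet presque sûrement la même limite. Au niveau zéro, on suppose que sa moyenne reste bornée. Nous obtenons aussi un critère nécessaire et suffisant d'existence du temps local du pont brownien indexé par ces ensembles.

*AMS Subject Classification (2020):* 62G09, 60J55, 60G15, 60F05.

*Keywords & Phrases:* bootstrap, local time, set-indexed empirical process, occupation measure, potential.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\ldots$ be i.i.d. observations with law $P$ on a measurable space $(S,\mathcal S)$. Write $P_n$ for the empirical measure of the first $n$ of them, and $P_n^*$ for that of $n$ independent draws from $P_n$. Throughout, $(T,\mathcal T,\mu)$ is a finite measure space and $(C_t)_{t\in T}$ is a family of sets with
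$$\{(y,t):y\in C_t\}\in\mathcal S\otimes\mathcal T,\qquad 0<P(C_t)<1 .$$
The empirical process and its bootstrap version are
$$U_n(t)=n^{1/2}(P_n-P)(C_t),\qquad U_n^*(t)=n^{1/2}(P_n^*-P_n)(C_t).\tag{1.1}$$
Let $G$ be a jointly measurable $P$-Brownian bridge, that is, a centred Gaussian process with covariance $P(C_s\cap C_t)-P(C_s)P(C_t)$. The variance and the density of $G(t)$ are denoted by $\sigma^2(t)$ and $p_t$.

For each $t$ the variables (1.1) live on lattices of span $n^{-1/2}$. We therefore define their local times at level $x$ by
$$L^x(U_n)=n^{1/2}\mu\{t:x-n^{-1/2}<U_n(t)\le x\},\tag{1.2}$$
$$L^x(U_n^*)=n^{1/2}\mu_n\{t:x-n^{-1/2}<U_n^*(t)\le x\}.\tag{1.3}$$
For $x=0$ the set in (1.3) is the zero set of $U_n^*$. Two choices of $\mu_n$ are allowed:

(A) $\mu_n=\mu$.

(B) $T$ is a measurable subset of $S^k$, and $\mu$ and $\mu_n$ are the restrictions to $T$ of $P^k$ and $P_n^k$.

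In case (B) one counts zeros among sets determined by $k$ data points, such as orthants, balls or half-spaces.

The literature is mainly concerned with half-lines and a continuous distribution function. DWASS (1961) obtained the Rayleigh limit for the number of crossings. Strong approximations and almost sure properties are due to RÉVÉSZ (1982), KHOSHNEVISAN (1992), BASS & KHOSHNEVISAN (1995) and CSÖRGŐ, SHI & YOR (1999). HELMERS (1994) proved that the bootstrap almost surely reproduces the Rayleigh law. Up to a term $n^{-1/2}$, his statistic is (1.3) in case (B), with $k=1$, $C_t=(-\infty,t]$ and $x=0$.

Helmers computed all moments, using the ordering of the line. He observed that the general bootstrap theory does not readily give his result, since local time is a discontinuous functional. In that theory the process (1.1) itself is completely understood. By GINÉ & ZINN (1990), subject to measurability, $U_n^*$ converges almost surely to a tight Gaussian limit precisely when the class is $P$-Donsker.

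Our purpose is to settle the corresponding question for local time: over which classes of sets can it be bootstrapped? It turns out that the size of the class plays no role. Call a level $x$ *admissible* if $x\neq0$, or if $x=0$ and
$$\int_T\sigma(t)^{-1}\mu(dt)<\infty .\tag{1.4}$$
By Lemmas 6 and 7 below and Fatou's lemma, (1.4) is equivalent to $\sup_nEL^0(U_n)<\infty$.

**THEOREM 1.** *Let $x$ be admissible. Then*
$$L^x(G)=\lim_{\varepsilon\downarrow0}\,(2\varepsilon)^{-1}\mu\{t:|G(t)-x|\le\varepsilon\}\tag{1.5}$$
*exists in probability, and $L^x(U_n)\to_d L^x(G)$. In both cases* (A) *and* (B)*, for almost every sequence $X_1,X_2,\ldots$,*
$$L^x(U_n^*)\to_d L^x(G).$$
*These limits hold jointly for finitely many admissible levels.*

To describe the limit, put
$$d(s,t)=P(C_s\triangle C_t)^{1/2},\qquad V(t)=\int_T\frac{\mu(ds)}{d(s,t)},\qquad T_0=\{t:V(t)<\infty\}.\tag{1.6}$$

**THEOREM 2.** (i) *Almost surely, the image under $G$ of $\mu|_{T_0}$ is absolutely continuous and the image of $\mu|_{T\setminus T_0}$ is singular. Thus $G$ has an occupation density with respect to $\mu$ if and only if $V<\infty$ $\mu$-a.e.*

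(ii) *For every admissible $x$,*
$$EL^x(G)=\int_{T_0}p_t(x)\,\mu(dt).$$
*In particular, $L^x(G)=0$ a.s. if and only if $\mu(T_0)=0$.*

For instance, suppose that $t\mapsto P(C_t)$ has a density under $\mu$. Since $d^2(s,t)\ge|P(C_s)-P(C_t)|$, we then have $V<\infty$ a.e., however irregular the sets may be. In general $EL^x(U_n)\to\int_Tp_t(x)\,\mu(dt)$. So if $\mu(T\setminus T_0)>0$, even the first moment has the wrong limit, and the method of moments is not available.

That a finite potential yields a local time is classical; see BERMAN (1969) and GEMAN & HOROWITZ (1980). On $T_0$ our proof also follows a familiar pattern, combining local limit theorems with second moments (cf. JEGANATHAN (2004)).

The new part concerns $T\setminus T_0$. For general Gaussian processes an infinite potential does not imply singularity, as $Z_1\cos t+Z_2\sin t$ shows. Converses are known in the presence of additional structure. HAWKES (1986) treats Lévy processes. For the two-parameter Brownian sheet a converse follows from the capacity theorem of KHOSHNEVISAN (1999). For a class of Gaussian fields on Euclidean space one follows from the polarity theorem of HAKIKI, LEE & XIAO (2026). The last two results show that the field does not hit points. This route is closed for general classes of sets: Remark 4.2 gives a Donsker class on which $G$ has zeros, although $V=\infty$ a.e. for every $\mu$.

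Instead we identify the limit as a Radon–Nikodym derivative on Gaussian space. This viewpoint, and the splitting into a regular and a singular part, come from the theory of multiplicative chaos (KAHANE (1987), SHAMOV (2016)). Using three moments only, we show that on $T\setminus T_0$ a fixed fraction of the mean is lost in the limit, however finitely many Gaussian coordinates are reweighted. This forces all of it to be lost.

## 2. PROOF OF THEOREM 2

A product measurable set involves only countably many measurable rectangles. Hence all $C_t$ belong to a countably generated $\sigma$-field $\mathcal S_0$, and the pseudometric space $(T,d)$ is separable. Let $H$ be the space of centred functions in $L^2(S,\mathcal S_0,P)$. Choose a finite or infinite orthonormal basis $e_1,e_2,\ldots$ of $H$ consisting of simple functions.

Let $Z=(Z_j)$ be independent standard normal variables, with joint law $\gamma$, and put $W(h)=\sum_j\langle h,e_j\rangle Z_j$. We may take
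$$G(t)=W(g_t),\qquad g_t=1_{C_t}-P(C_t).$$
Note that
$$\|g_s-g_t\|\le d(s,t),\qquad |\langle e_j,g_s-g_t\rangle|\le\|e_j\|_\infty\,d^2(s,t).\tag{2.1}$$

We first localize. Given $t_0$, put $\beta=\frac12\min\{P(C_{t_0}),1-P(C_{t_0})\}$. Any three points $s,t,u$ of the ball $\{d^2(\cdot,t_0)<\beta/3\}$ satisfy
$$P(C_s\cap C_t\cap C_u)\ge\beta,\qquad P(C_s^c\cap C_t^c\cap C_u^c)\ge\beta.\tag{2.2}$$
By separability we can partition $T$ into countably many measurable *cells* with two properties. On each cell (2.2) holds for some $\beta>0$. Moreover, on each cell $V$ is either bounded or identically infinite; we call the cell *regular* or *singular* accordingly.

On a cell $\beta\le\sigma(t)\le\frac12$, and statements about a single cell will hold for every real $x$. In this section the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $x$ and $\beta$.

The first lemma says that local nondeterminism (cf. BERMAN (1973)) is automatic for three sets.

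**LEMMA 1.** *For $s,t,u$ in a cell,*
$$\operatorname{dist}^2\big(g_u,\operatorname{span}(g_s,g_t)\big)\ge\frac{\beta}{100}\min\{d^2(u,s),d^2(u,t)\}.$$

PROOF. It suffices to bound $Pf^2$ from below for $f=1_{C_u}-a1_{C_s}-b1_{C_t}-c$, with $a,b,c$ real. By symmetry assume $a\ge b$. Since $d\le1$, we may also assume $Pf^2<\beta/100$. Then (2.2) gives $|c|\le\frac1{10}$ and $|1-a-b-c|\le\frac1{10}$, whence $a\ge\frac25$.

On $C_u\triangle C_s$ the possible values of $f$ are $1-c$, $1-b-c$, $-a-c$ and $-a-b-c$. Each has modulus at least $\frac3{10}$. So $Pf^2\ge\frac9{100}d^2(u,s)$. □

Taking two of the points equal, we see that within a cell
$$\det\operatorname{Cov}(G(s),G(t))\gtrsim d^2(s,t),\qquad p_{s,t}\lesssim 1/d(s,t),\tag{2.3}$$
where $p_{s,t}$ is the joint density, defined when $d(s,t)>0$.

Let $\gamma_t$ be the law of $Z$ given $G(t)=x$. Here and below, Gaussian conditional laws are those given by linear regression. For measurable $B\subset T$ define
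$$Q_B=\int_Bp_t(x)\,\gamma_t\,\mu(dt).$$
Since $p_t(x)\le\min\{1/\sigma(t),1/|x|\}$, this measure is finite if $B$ lies in a cell or $x$ is admissible. Let $M_B=M_B(Z)$ be the density of its absolutely continuous part with respect to $\gamma$. Both $Q_B$ and $M_B$ are countably additive in $B$. We shall find that $L^x(G)=M_T$.

Fix a countable family $\mathcal D$ of test functions consisting of the constant 1 and, for each $m$, a uniformly dense set of non-negative, compactly supported, continuous functions of the first $m$ coordinates. An inequality between finite measures holds as soon as it holds on $\mathcal D$.

Next we smooth $Q_B$. For $0<\varepsilon<\frac12$ put $\rho=(1-\varepsilon^2)^{1/2}$ and $\Pi_\varepsilon\Phi(z)=E\Phi(\rho z+\varepsilon Z')$, where $Z'$ is an independent copy of $Z$. With $\varphi$ the standard normal density, let
$$K_\varepsilon(t)=\frac1{\varepsilon\sigma(t)}\,\varphi\Big(\frac{x-\rho G(t)}{\varepsilon\sigma(t)}\Big),\qquad Y_\varepsilon(B)=\int_BK_\varepsilon(t)\,\mu(dt).$$
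Thus $K_\varepsilon(t)$ is the conditional density at $x$, given $Z$, of the value at $t$ of the bridge built from $\rho Z+\varepsilon Z'$. The pair $(Z,\rho Z+\varepsilon Z')$ is exchangeable, so $E[K_\varepsilon(t)\Phi(Z)]=p_t(x)\gamma_t(\Pi_\varepsilon\Phi)$. Hence
$$E[Y_\varepsilon(B)\Phi(Z)]=Q_B(\Pi_\varepsilon\Phi)\tag{2.4}$$
for all measurable $\Phi\ge0$. The right side is at least $E[M_B\,\Pi_\varepsilon\Phi]=E[\Phi\,\Pi_\varepsilon M_B]$. Therefore
$$Y_\varepsilon(B)\ge\Pi_\varepsilon M_B\quad\text{a.s.},\qquad\text{and}\qquad\Pi_\varepsilon M_B\to M_B\quad\text{in }L^1(\gamma).\tag{2.5}$$
The convergence holds because $\Pi_\varepsilon$ is an $L^1$ contraction and bounded continuous functions are dense.

**LEMMA 2.** *If $B$ is a regular cell, then $Q_B=M_B\gamma$ and*
$$EM_B^2=J_B:=\int_B\int_Bp_{s,t}(x,x)\,\mu(ds)\mu(dt)<\infty .$$

PROOF. The number $E[K_\varepsilon(s)K_{\varepsilon'}(t)]$ is a centred bivariate normal density evaluated at $(x,x)$. The variances are those of $(G(s),G(t))$, and the correlation is multiplied by $\rho\rho'$. By (2.3) this number is $\lesssim1/d(s,t)$, and it tends to $p_{s,t}(x,x)$ as $\varepsilon,\varepsilon'\to0$ when $d(s,t)>0$.

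As $1/d$ is integrable on $B\times B$, we get $E[Y_\varepsilon(B)Y_{\varepsilon'}(B)]\to J_B$. So $Y_\varepsilon(B)$ converges in $L^2$. By (2.4) with $\Phi\in\mathcal D$, the limit is a density of $Q_B$. □

A singular cell will be cut into pieces on which the potential is large and comparable with its average. Write
$$\kappa(s,t)=\frac1{d(s,t)+\varepsilon},\qquad V_\varepsilon^A(t)=\int_A\kappa(s,t)\,\mu(ds),\qquad I_\varepsilon(A)=\int_AV_\varepsilon^A\,d\mu .$$
We need the classical weak maximum principle of Ugaheri:
$$\sup_TV_\varepsilon^A\le2\sup_AV_\varepsilon^A .\tag{2.6}$$
To verify it, given $t$ choose $t'\in A$ with $d(t,t')\le d(t,A)+\varepsilon$. Then $d(s,t')+\varepsilon\le2(d(s,t)+\varepsilon)$ for all $s\in A$.

For fixed $\varepsilon$, call a measurable set $A$ *balanced at height* $\lambda$ if
$$\mu(A)>0,\qquad\sup_AV_\varepsilon^A\le2^{40}\lambda,\qquad I_\varepsilon(A)\ge\lambda\mu(A)/4.$$

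**LEMMA 3.** *Let $V=\infty$ on a measurable set $B$, and let $\lambda_0>0$. For each $\varepsilon$, the set $B$ is a disjoint union of countably many sets balanced at heights at least $\lambda_0$ and a remainder $B_\varepsilon$, where $\mu(B_\varepsilon)\to0$ as $\varepsilon\to0$.*

PROOF. We first show that any $A$ with $\mu(A)>0$ contains a set balanced at height
$$\lambda=\sup\{I_\varepsilon(A')/\mu(A'):A'\subset A,\ \mu(A')>0\}.$$
This number is positive and finite. Choose $A'\subset A$ of positive measure with $I_\varepsilon(A')\ge\lambda\mu(A')/2$, and put $A_j=\{t\in A':V_\varepsilon^{A'}(t)>2^j\lambda\}$. Then
$$\sum_{j\ge1}2^j\mu(A_j)\le2I_\varepsilon(A')/\lambda\le2\mu(A').$$
So $2^j\mu(A_j)\le\mu(A')/20$ for some $1\le j\le40$. Let $F=A'\setminus A_j$. We have $V_\varepsilon^F\le2^j\lambda$ on $F$, and by (2.6), $V_\varepsilon^F\le2^{j+1}\lambda$ everywhere. Also $I_\varepsilon(A_j)\le\lambda\mu(A_j)$. Consequently
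$$I_\varepsilon(F)=I_\varepsilon(A')-2\int_{A_j}V_\varepsilon^F\,d\mu-I_\varepsilon(A_j)\ge\frac{\lambda\mu(A')}2-5\cdot2^j\lambda\mu(A_j)\ge\frac{\lambda\mu(A')}4,$$
and $F$ is balanced at height $\lambda$.

Now take a maximal disjoint family of subsets of $B$ balanced at heights at least $\lambda_0$. It is countable. By the first step its remainder satisfies $I_\varepsilon(B_\varepsilon)\le\lambda_0\mu(B_\varepsilon)$. Hence $F_\varepsilon=\{t\in B_\varepsilon:V_\varepsilon^{B_\varepsilon}(t)\le2\lambda_0\}$ has measure at least $\mu(B_\varepsilon)/2$. By symmetry of $\kappa$ and (2.6),
$$\int_{F_\varepsilon}V_\varepsilon^T\,d\mu=\int_TV_\varepsilon^{F_\varepsilon}\,d\mu\le4\lambda_0\mu(T).$$
For every $y>0$ it follows that
$$\mu(F_\varepsilon)\le\mu\{t\in B:V_\varepsilon^T(t)\le y\}+4\lambda_0\mu(T)/y.$$
On $B$ we have $V_\varepsilon^T\uparrow\infty$. Let $\varepsilon\to0$ and then $y\to\infty$. □

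**LEMMA 4.** *If $B$ is a singular cell, then $M_B=0$.*

PROOF. Fix a bounded continuous function $\Phi$ of $Z_1,\ldots,Z_m$ with $\inf\Phi>0$. It is essential that the implied constants below do not depend on $\Phi$.

*Step 1.* Let $t_0\in B$ and $w=\gamma_{t_0}(\Phi)>0$. We claim that if $\varepsilon$ is small and $t_1,t_2,t_3\in B$ lie in a small ball around $t_0$, then
$$\begin{aligned}E[\Phi K_\varepsilon(t_1)]&\asymp w,\\ E[\Phi K_\varepsilon(t_1)K_\varepsilon(t_2)]&\asymp w\,\kappa(t_1,t_2),\\ E[\Phi K_\varepsilon(t_1)K_\varepsilon(t_2)K_\varepsilon(t_3)]&\asymp w\,\kappa(t_1,t_2)\max_{j=1,2}\kappa(t_j,t_3).\end{aligned}\tag{2.7}$$
The ball and the bound on $\varepsilon$ may depend on $\Phi$ and $t_0$. We prove the third line; the others follow in the same way with fewer vectors.

Adjoin to $H$ three orthonormal vectors $h_1,h_2,h_3$, and extend $W$ by three further independent standard normal variables. Put $v_i=\rho g_{t_i}+\varepsilon\sigma(t_i)h_i$. Then $\prod_iK_\varepsilon(t_i)$ is the conditional density of $(W(v_i))_{i\le3}$ at $(x,x,x)$, given $Z$. Let $j$ attain the maximum in (2.7), and set
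$$u_1=v_1,\qquad u_2=\kappa(t_1,t_2)(v_2-v_1),\qquad u_3=\kappa(t_j,t_3)(v_3-v_j).$$
These vectors have norm at most 1. By Lemma 1,
$$\operatorname{dist}^2\big(v_3,\operatorname{span}(v_1,v_2)\big)\ge\rho^2\tfrac{\beta}{100}\,d^2(t_j,t_3)+\varepsilon^2\beta^2\gtrsim\kappa(t_j,t_3)^{-2},$$
and similarly for $v_2$. Thus each $u_i$ is at distance $\gtrsim1$ from the span of its predecessors. The Gram matrix $\Gamma$ of the $u_i$ has determinant $\gtrsim1$ and trace at most 3, so all its eigenvalues are $\asymp1$.

Let $q$ be the density of $\xi=(W(u_i))_{i\le3}$. After a triangular change of variables, the third expectation in (2.7) equals
$$\kappa(t_1,t_2)\,\kappa(t_j,t_3)\;q(x,0,0)\;E[\Phi\mid\xi=(x,0,0)],$$
and $q(x,0,0)\asymp1$. It remains to show that the last factor tends to $w$ as $\varepsilon\to0$ and $t_1,t_2,t_3\to t_0$.

In this limit $u_1\to g_{t_0}$ in norm. By (2.1), $\langle e_l,u_i\rangle\to0$ for $i=2,3$ and every $l$. As the $u_i$ are bounded, $\langle h,u_i\rangle\to0$ for every $h\in H$, and hence $\langle u_1,u_i\rangle\to0$, for $i=2,3$.

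Write $D=(\langle e_l,u_i\rangle)_{l\le m,\,i\le3}$. Given $\xi=(x,0,0)$, the vector $(Z_1,\ldots,Z_m)$ is normal with mean $D\Gamma^{-1}(x,0,0)^\top$ and covariance $I-D\Gamma^{-1}D^\top$. The matrices $\Gamma^{-1}$ are bounded, the last two columns of $D$ tend to zero, and $(\Gamma^{-1})_{11}\to\sigma^{-2}(t_0)$. So the mean and covariance converge to those under $\gamma_{t_0}$. This proves (2.7).

*Step 2.* Let $B'$ be a measurable subset of $B$ contained in such a ball, and let $\varepsilon$ be small. Suppose that $A\subset B'$ is balanced at height $\lambda$, and write $Y=Y_\varepsilon(A)$. Integration of (2.7) gives
$$E[\Phi Y]\asymp w\mu(A),\qquad E[\Phi Y^2]\gtrsim w\lambda\mu(A),\qquad E[\Phi Y^3]\lesssim w\lambda^2\mu(A).$$
Under the probability measure $\widetilde P$ with density $\Phi Y/E[\Phi Y]$, we therefore have $\widetilde EY\gtrsim\lambda$ and $\widetilde EY^2\lesssim\lambda^2$. The Paley–Zygmund inequality yields $c,\delta>0$, depending only on $x$ and $\beta$, such that $\widetilde P(Y\ge c\lambda)\ge2\delta$.

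Fix $N>0$ and put $\lambda_0=2N/c$. If $\lambda\ge\lambda_0$, then
$$E[\Phi\min(Y,N)]=E[\Phi Y]\;\widetilde E\min(1,N/Y)\le(1-\delta)E[\Phi Y].$$
Apply this to the pieces of $B'$ given by Lemma 3. Since $y\mapsto\min(y,N)$ is subadditive, and the remainder contributes $\lesssim w\mu(B'_\varepsilon)$, we obtain
$$E[\Phi\min(Y_\varepsilon(B'),N)]\le(1-\delta)E[\Phi Y_\varepsilon(B')]+o(1).$$
Let $\varepsilon\to0$, using (2.5) on the left and (2.4) on the right. Then let $N\to\infty$. The result is
$$E[\Phi M_{B'}]\le(1-\delta)Q_{B'}(\Phi).\tag{2.8}$$

*Step 3.* By separability, $B$ is a countable disjoint union of such sets $B'$. So (2.8) holds for $B$ itself. As $\delta$ does not depend on $\Phi$, it follows that $M_B\gamma\le(1-\delta)Q_B$ as measures. Taking absolutely continuous parts gives $M_B\le(1-\delta)M_B$. □

The next lemma will be applied to the Gaussian, the empirical and the bootstrap process alike. Sequence spaces carry the product topology.

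**LEMMA 5.** *Let $\Lambda_n$ be random finite measures on $T$, and let $Z^{(n)}\to_d Z$. Suppose that*
$$E[\Lambda_n(B)\Phi(Z^{(n)})]\to Q_B(\Phi)\quad\text{for every cell }B\text{ and every }\Phi\in\mathcal D,\tag{2.9}$$
$$E\Lambda_n(B)^2\to J_B\quad\text{for every regular cell }B.\tag{2.10}$$
*Then $(\Lambda_n(B),Z^{(n)})\to_d(M_B,Z)$ for every cell $B$. If $x$ is admissible and (2.9) also holds for $B=T$, then $(\Lambda_n(T),Z^{(n)})\to_d(M_T,Z)$.*

PROOF. By (2.9) with $\Phi=1$ the pairs are tight. Let $(\Lambda,Z)$ be a limit point. Fatou's lemma gives $E[\Lambda\Phi(Z)]\le Q_B(\Phi)$ on $\mathcal D$. So $E[\Lambda\mid Z]\,\gamma\le Q_B$, and hence $E[\Lambda\mid Z]\le M_B$.

If $B$ is singular, then $\Lambda=0$ by Lemma 4. If $B$ is regular, (2.10) gives uniform integrability, so that $E\Lambda=Q_B(1)=EM_B$ by Lemma 2. Thus $E[\Lambda\mid Z]=M_B$, and
$$E(\Lambda-M_B)^2=E\Lambda^2-J_B\le0.$$

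Because the limits are functions of $Z$, convergence holds jointly for finitely many cells. If $R$ is the complement of their union, then $E\Lambda_n(R)\to Q_R(1)$ and $EM_R\le Q_R(1)$. Taking enough cells makes $Q_R(1)$ arbitrarily small. □

We now complete the proof of Theorem 2. Take $Z^{(n)}=Z$ and, for any sequence $\varepsilon_n\downarrow0$,
$$\Lambda_n(B)=(2\varepsilon_n)^{-1}\mu\{t\in B:|G(t)-x|\le\varepsilon_n\}.$$
Conditions (2.9) and (2.10) follow by dominated convergence, from the bound $p_t(y)\le\min\{1/\sigma(t),1/|y|\}$ and from (2.3). By Lemma 5, every limit point of $(\Lambda_n(B),M_B,Z)$ has equal first and second coordinates. So $\Lambda_n(B)\to M_B$ in probability for every cell $B$, and also for $B=T$ if $x$ is admissible.

Thus the limit (1.5) exists and equals $M_T$. Part (ii) now follows from Lemmas 2 and 4.

For (i), fix a cell $B$ and let $\ell_B$ be the density of the absolutely continuous part of the image of $\mu|_B$ under $G$. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every level $x$ we have $\ell_B(x)=M_B$ a.s. If $B$ is singular, then $\ell_B=0$ a.e., almost surely. If $B$ is regular, then
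$$E\int\ell_B(x)\,dx=\int\!\!\int_Bp_t(x)\,\mu(dt)\,dx=\mu(B),$$
so there is almost surely no singular part. Summing over the cells proves (i). □

## 3. PROOF OF THEOREM 1

We verify the hypotheses of Lemma 5. For a sample of size $n$, let $N(C)$ denote the number of sample points in $C$.

**LEMMA 6.** *Let the sample be drawn from any law $P'$, and put $r(D)=(P'(D)+n^{-1})^{-1/2}$. There is an absolute constant $c$ such that, for all measurable $C,D$ and all integers $i,j$,*
$$n^{1/2}\Pr(N(C)=i)\le c\,r(C)\,r(C^c),\tag{3.1}$$
$$n\Pr(N(C)=i,\,N(D)=j)\le c\,r(C\cap D)\,r(C^c\cap D^c)^2\,r(C\triangle D).\tag{3.2}$$
*Moreover, for $x\ne0$,*
$$n^{1/2}\Pr\big(N(C)=\lfloor nP'(C)+xn^{1/2}\rfloor\big)\le2/|x|.\tag{3.3}$$

PROOF. The characteristic function $\psi$ of a law with masses $\pi_a$ at points $y_a$ satisfies
$$|\psi(\theta)|^n\le\exp\Big\{-n\sum_{a<b}\pi_a\pi_b\big(1-\cos\langle\theta,y_a-y_b\rangle\big)\Big\}.\tag{3.4}$$
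For $a,b\in[0,1]$ we have $n(a+n^{-1})(b+n^{-1})\le3(1+nab)$. Hence, with absolute constants,
$$n^{1/2}\int_{-\pi}^{\pi}e^{-nab(1-\cos u)}du\le\frac{c_1n^{1/2}}{(1+nab)^{1/2}}\le\frac{c_2}{(a+n^{-1})^{1/2}(b+n^{-1})^{1/2}}.\tag{3.5}$$
Fourier inversion now gives (3.1).

For (3.2), put $a=P'(C\cap D)$ and $b=P'(C^c\cap D^c)$. By symmetry assume that $a':=P'(C\setminus D)\ge P'(C\triangle D)/2$. By (3.4), the characteristic function of $(N(C),N(D))$ at $(u,v)$ has modulus at most
$$\exp\{-na'b(1-\cos u)-nab(1-\cos(u+v))\}.\tag{3.6}$$
Integrate over $v$ and then over $u$, using (3.5) each time.

Finally, the binomial law is unimodal, with a mode within distance 1 of its mean. So at least $\max(1,|x|n^{1/2}-1)\ge|x|n^{1/2}/2$ integers are at least as probable as the integer in (3.3). □

Now let the $n$-th sample be drawn from a law $P^{(n)}$. Write
$$\chi_n(t)=1\big\{N(C_t)=\lfloor nP^{(n)}(C_t)+xn^{1/2}\rfloor\big\},$$
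and let $Z_j^{(n)}$ be $n^{1/2}$ times the centred sample mean of $e_j$.

**LEMMA 7.** *Suppose that $P^{(n)}\to P$ on the finite algebra generated by $C_s$, $C_t$ and $e_1,\ldots,e_m$. For every bounded continuous function $\Phi$ of the first $m$ coordinates,*
$$a_n(t):=n^{1/2}E[\chi_n(t)\Phi(Z^{(n)})]\to p_t(x)\gamma_t(\Phi).$$
*If $s,t$ lie in one cell and $d(s,t)>0$, then*
$$b_n(s,t):=nE[\chi_n(s)\chi_n(t)]\to p_{s,t}(x,x).$$

PROOF. By Lévy's continuity theorem it suffices to treat $\Phi(z)=e^{i\langle\theta,z\rangle}$. Let $\psi_n$ be the characteristic function of $(1_{C_t},e_1,\ldots,e_m)$, centred, under $P^{(n)}$. Then, for a sequence $x_n\to x$,
$$a_n(t)=\frac1{2\pi}\int_{|u|\le\pi\sqrt n}e^{-iux_n}\,\psi_n(un^{-1/2},\theta n^{-1/2})^n\,du .$$
By the central limit theorem, the integrand tends to $e^{-iux}Ee^{iuG(t)+i\langle\theta,Z\rangle}$.

In (3.4) keep only one pair of atoms of positive $P$-measure, one inside $C_t$ and one outside. For large $n$ this bounds the integrand by $e^{-c(u+\theta')^2}$, with $c>0$ and $\theta'$ independent of $n$ and $u$. Dominated convergence and Gaussian Fourier inversion give the first assertion.

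For the second, invert over the period cell $|u|\le\pi$, $|u+v|\le\pi$ and rescale by $n^{1/2}$. Interchanging $s$ and $t$ if necessary, the numbers $a,b,a'$ in (3.6) have positive limits. So (3.6) supplies the domination. □

Take $\Lambda_n(B)=n^{1/2}\int_B\chi_n\,d\mu_n$, where $\mu_n=\mu$ for the original sample. Then $\Lambda_n(T)$ is the local time (1.2) or (1.3), according as $P^{(n)}=P$ or $P^{(n)}=P_n$. The left sides of (2.9) and (2.10) are
$$\int_Ba_n\,d\mu_n\qquad\text{and}\qquad\int_{B\times B}b_n\,d(\mu_n\otimes\mu_n).\tag{3.7}$$
The central limit theorem gives $Z^{(n)}\to_d Z$. For the bootstrap this holds almost surely, since each $e_j$ is simple. It remains to pass to the limit in (3.7).

*The original sample.* Here $r(D)\le P(D)^{-1/2}$. By Lemma 6, $a_n(t)$ is bounded by a multiple of $1/\sigma(t)$ if $x=0$, and by a constant if $x\ne0$. On a regular cell, (2.2) and (3.2) bound $b_n(s,t)$ by a multiple of $1/d(s,t)$. Dominated convergence gives (2.9), also for $B=T$, and (2.10).

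*The bootstrap, case* (A). The bounds of Lemma 6 are now random. Put
$$R(D)=\sup_n\,(P_n(D)+n^{-1})^{-1/2}.$$
Suppose $P(D)>0$, and let $\tau_j$ be the index of the $j$-th observation falling in $D$. If $nP_n(D)=j-1$, then $n<\tau_j$. Hence $R(D)^2\le\sup_j\tau_j/j$. The averages $\tau_j/j$ of i.i.d. geometric variables form a reversed martingale, so Doob's inequality gives
$$ER(D)^4\le4E\tau_1^2\le8/P(D)^2.\tag{3.8}$$
Lemma 6, (2.2) and Hölder's inequality now yield
$$E\sup_na_n(t)\le c\|\Phi\|_\infty\min\Big\{\frac1{\sigma(t)},\frac1{|x|}\Big\},\qquad E\sup_nb_n(s,t)\le\frac{c\,\beta^{-3/2}}{d(s,t)},\tag{3.9}$$
the latter within a cell.

By Fubini's theorem the following holds for almost every data sequence. The function $\sup_na_n$ is integrable on $T$, and $\sup_nb_n$ is integrable on $B\times B$ for every regular cell $B$. Moreover, by the strong law, the hypothesis of Lemma 7 holds for almost all $(s,t)$. Dominated convergence again gives (2.9) and (2.10). Only countably many $B$ and $\Phi$ are involved, so a single null set suffices.

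*The bootstrap, case* (B). Let $(l,f_n)$ be either $(k,1_Ba_n)$ or, for a regular cell $B$, $(2k,1_{B\times B}b_n)$. Let $f$ be the corresponding limit in Lemma 7. The integral in (3.7) is the average of $f_n(X_{i_1},\ldots,X_{i_l})$ over all $i_1,\ldots,i_l\le n$.

Consider first the average over distinct indices. It equals $E[\eta_n\mid\mathcal E_n]$, where $\eta_n=f_n(X_1,\ldots,X_l)$ and $\mathcal E_n$ is the $\sigma$-field of events invariant under permutations of the first $n$ observations.

Condition on $X_1,\ldots,X_l$, so that the sets involved are fixed. The strong law and Lemma 7 give $\eta_n\to\eta:=f(X_1,\ldots,X_l)$ a.s. Also $R(D)^2\le l+R'(D)^2$, where $R'$ is computed from $X_{l+1},X_{l+2},\ldots$. So (3.9) holds conditionally, with a constant depending on $l$, and $E\sup_n|\eta_n|<\infty$.

We now argue as in BLACKWELL & DUBINS (1962). By reversed martingale convergence and the Hewitt–Savage law, for every $N$,
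$$\limsup_n\big|E[\eta_n\mid\mathcal E_n]-E\eta\big|\le E\sup_{n\ge N}|\eta_n-\eta|\quad\text{a.s.}$$
The right side tends to zero as $N\to\infty$. Thus the average over distinct indices converges a.s. to $\int f\,dP^l$, which is $Q_B(\Phi)$ or $J_B$.

It remains to discard repeated indices. They occur in a fraction $O(n^{-1})$ of the $k$-tuples, and $a_n\le n^{1/2}\|\Phi\|_\infty$. This settles (2.9).

For (2.10), take $\Phi=1$ and note that $b_n(s,t)\le n^{1/2}\min\{a_n(s),a_n(t)\}$. When one of the two $k$-tuples is fixed, only a fraction $O(n^{-1})$ of the choices for the other repeat an index or share one with the first. The terms with repetitions therefore contribute at most $O(n^{-1/2})\int_Ba_n\,d\mu_n$, which tends to zero a.s.

In all three situations Lemma 5 gives $(\Lambda_n(T),Z^{(n)})\to_d(L^x(G),Z)$. Since each $L^x(G)$ is a function of $Z$, joint convergence for finitely many admissible levels follows. □

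## 4. CONCLUDING REMARKS

Apart from the standing assumptions, the only hypothesis in Theorem 1 is (1.4), and it concerns level zero alone. HELMERS (1994, Remark 3.2) noticed that the bootstrap misjudges the probability of a zero in the extreme tail. Without (1.4) this effect can dominate the local time.

**REMARK 4.1.** *Without (1.4), the bootstrap can fail at level zero, even in probability.*

Let $P$ be uniform on $(0,1)$ and $T=\{1,2,\ldots\}$. Put $n_j=2^{2^j}$, $C_j=(0,1/n_j]$ and $\mu\{j\}=n_j^{-1/2}$. Take $n=n_j$. The indices $i>j$ contribute at most $\sum_{i>j}(n_j/n_i)^{1/2}\to0$ to $L^0(U_n)$. By (3.1), the probability that some $i<j$ contributes is $O\big(\sum_{i<j}(n_i/n_j)^{1/2}\big)\to0$. Hence
$$L^0(U_n)=1\{nP_n(C_j)=1\}+o_P(1),$$
and the limit along $(n_j)$ is Bernoulli with parameter $e^{-1}$.

On the other hand, with probability tending to $e^{-1}$ the set $C_j$ contains no observation. On that event $L^0(U_n^*)\ge1$ for every resample, in case (A).

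The next example shows that the singular part of Theorem 2 cannot be explained by an absence of zeros.

**REMARK 4.2.** *There is a $P$-Donsker class, indexed by a compact metric space, on which $G$ is continuous and has a zero with positive probability, while $V=\infty$ $\mu$-a.e. for every finite Borel measure $\mu$.*

Let $N_1=4$ and $N_{j+1}=2^{N_j}$. Consider a rooted tree with $N_j$ vertices in generation $j$, each having $N_{j+1}/N_j$ children. Let $T$ be its space of infinite branches. Let $P$ be uniform on $(0,1)$, and split $(0,1)$ into intervals $S_1,S_2,\ldots$ with $P(S_{j+1})=N_j^{-2}$ for $j\ge1$. To the vertices $v$ of generation $j$ assign Borel sets $A_v\subset S_j$ which, under $P(\cdot\mid S_j)$, are independent and have probability $\frac12$. Put $C_t=\bigcup_{v\in t}A_v$.

Then $P(C_t)=\frac12$ and
$$G(t)=\sum_{v\in t}\xi_v,\qquad\xi_v=W\big(1_{A_v}-\tfrac121_{S_j}\big)\ \text{ for }v\text{ in generation }j.$$
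The $\xi_v$ are independent, with standard deviation $1/(2N_j)$ in generation $j+1$. Since
$$\sum_jN_j^{-1}(\log N_{j+1})^{1/2}<\infty,$$
the series for $G$ converges uniformly, almost surely. The class is covered by $N_j$ brackets of $L^2$ size at most $2/N_j$. The same sum therefore shows that its $L^2$ bracketing entropy integral is finite, which implies the Donsker property (OSSIANDER (1987)).

Put $\alpha_j=N_j^{-2/3}$. Suppose that the partial sum at some vertex of generation $j$ lies in $[-\alpha_j,\alpha_j]$. Its children independently have partial sums in $[-\alpha_{j+1},\alpha_{j+1}]$, each with probability at least $\alpha_{j+1}N_j\exp(-8N_j^{2/3})$. The probability that none does is at most
$$\exp\big\{-2^{N_j/3}\exp(-8N_j^{2/3})\big\}.$$
These bounds are less than one and summable. So with positive probability the construction continues for ever and produces a branch with $G(t)=0$.

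Finally, let $\mu(B)>0$. Two branches sharing a vertex of generation $j$ satisfy $d(s,t)\le2/N_j$. By the Cauchy–Schwarz inequality, such pairs in $B\times B$ have measure at least $\mu(B)^2/N_j$. For every $j$ they thus contribute at least $\mu(B)^2/2$ to the integral of $1/d$ over $B\times B$. These sets of pairs decrease to the diagonal, where $d=0$, so the integral cannot be finite. Hence $V$ is not bounded on any set of positive measure.

**REMARK 4.3.** Theorem 1 also holds for resamples of size $m=m_n\le n$ with $m\to\infty$, provided $n^{\pm1/2}$ is replaced by $m^{\pm1/2}$ in the definitions of $U_n^*$ and of (1.3). The proof is unchanged, because $(P_n(D)+m^{-1})^{-1/2}\le R(D)$.
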